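\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bF}{\bar{F}}
\newcommand{\bg}{\bar{g}}
\newcommand{\bH}{\bar{H}}
\newcommand{\bK}{\bar{K}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\af}{\alpha}
\newcommand{\dx}{\Delta_{\bx}}
\newcommand{\dy}{\Delta_y}
\newcommand{\ds}{\Delta_{\bs}}
\newcommand{\dz}{\Delta_z}
\newcommand{\wx}{w_{\bx}}
\newcommand{\ws}{w_{\bs}}

\begin{document}

\title{A Short Proof of the Iteration Bound for the Skajaa--Ye Algorithm}
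\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homogeneous predictor-corrector method of Skajaa and Ye for non-symmetric conic optimization reaches accuracy $\varepsilon$ within $O(\sqrt{\nu}\log\varepsilon^{-1})$ iterations, given a barrier with parameter $\nu$ for the primal cone. The corrected proof of this bound, due to Papp and Y{\i}ld{\i}z, analyzes the predictor and the corrector by two different arguments. We observe that, after the new iterate is rescaled, a predictor step is a damped step along a solution of the corrector's centering equation. A single estimate then covers both phases. The resulting proof starts from the definition of a logarithmically homogeneous barrier and uses no conjugate barrier. It covers the parameters of Papp and Y{\i}ld{\i}z, as well as predictor steps ten times as long.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Non-symmetric cones, Predictor-corrector methods, Self-dual embedding, Iteration complexity

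\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C51

\section{Introduction}

The interior-point method of Skajaa and Ye \cite{SY2015} solves the primal-dual pair
\[
\text{(P):}\ \ \min\{c^\top x:\ Ax=b,\ x\in K\},
\qquad
\text{(D):}\ \ \max\{b^\top y:\ A^\top y+s=c,\ s\in K^*\}.
\]
Here $K\subset\R^n$ is a closed, convex, pointed cone with nonempty interior, $K^*$ is its dual cone, and $A\in\R^{m\times n}$ has rank $m$. The method accesses the cones only through a barrier for $K$. If the barrier has parameter $\nu$, then $O(\sqrt{\nu}\log\varepsilon^{-1})$ iterations reduce the infeasibility and the complementarity gap by a factor of $\varepsilon$.

Papp and Y{\i}ld{\i}z \cite{PY2017} found an error in the original proof of this bound and repaired it. Their argument imports from \cite{SY2015} estimates on the primal and dual search directions and on the change in the gap. It then proves a proximity bound and a feasibility lemma for each of the two phases, with the help of a theorem on damped Newton steps and the theory of conjugate barriers. The shortest related analysis that we know is that of Papp and Varga \cite{PV2025}. It concerns a different algorithm, which keeps its iterates feasible and takes no predictor steps. Zhang, Fu, and Dai \cite{ZFD2026} obtain the same order of complexity for a predictor-corrector method with another scaling matrix, again by treating the two phases separately.

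This note proves the bound for the unchanged Skajaa--Ye algorithm with one estimate for both phases. Let $\dz$ be the predictor direction at the iterate $z$. We show that
\[
w:=z+2\dz
\]
satisfies the centering equation of the \emph{corrector}, and that its primal part has local norm exactly $\sqrt{\nu+1}$. A step along $\dz$ leads to the same ray as a suitable step along $w$, and the neighborhoods of the central path are unions of rays. It is therefore enough to analyze centering steps. No bound on the dual search direction is needed, and nothing is imported from the analyses in \cite{SY2015,PY2017}.

We have not found this reduction in the literature. The other ingredients are known, and we credit them where they appear. Section~\ref{sec:pre} derives the two facts about barriers that we need. Section~\ref{sec:algo} states the algorithm and the theorem, and gives the proof.

\section{Preliminaries}\label{sec:pre}

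We use the definitions of Renegar \cite{Ren2001}, as does \cite{PY2017}. The interior of a set $C$ is written $C^\circ$. Let $F:K^\circ\to\R$ be a $C^2$ function with gradient $g$ and positive definite Hessian $H$. The local norm at $x\in K^\circ$ and its dual norm are
\[
\|v\|_x:=\sqrt{v^\top H(x)v}
\qquad\text{and}\qquad
\|v\|_x^*:=\sqrt{v^\top H(x)^{-1}v}=\max\{v^\top u:\ \|u\|_x\leq1\}.
\]

\subsection{Self-Concordance}

\begin{definition}[see Section 2.2.1 in \cite{Ren2001}]
The function $F$ is \emph{self-concordant} if, whenever $x\in K^\circ$ and $r:=\|h\|_x<1$, we have $x+h\in K^\circ$ and
\begin{equation}\label{eq:SC}
(1-r)\|v\|_x\leq\|v\|_{x+h}\leq(1-r)^{-1}\|v\|_x\qquad\text{for all }v\in\R^n.
\end{equation}
\end{definition}

The first lemma is the usual computation behind the convergence of Newton's method; compare the proof of Theorem~2.2.4 in \cite{Ren2001}.

\begin{lemma}\label{lem:taylor}
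Let $F$ be self-concordant, $x\in K^\circ$, and $r:=\|h\|_x<1$. Then
\[
\|v\|_{x+h}^*\leq\frac{\|v\|_x^*}{1-r}\quad\text{for all }v,
\qquad\text{and}\qquad
\|g(x+h)-g(x)-H(x)h\|_x^*\leq\frac{r^2}{1-r}.
\]
\end{lemma}
\begin{proof}
The first bound is the dual of the left inequality in \eqref{eq:SC}. For $0\leq\sigma\leq1$, \eqref{eq:SC} places the eigenvalues of $H(x)^{-1/2}H(x+\sigma h)H(x)^{-1/2}$ between $(1-\sigma r)^2$ and $(1-\sigma r)^{-2}$, hence within $(1-\sigma r)^{-2}-1$ of $1$. The second bound follows:
\[
\left\|\int_0^1\big(H(x+\sigma h)-H(x)\big)h\,d\sigma\right\|_x^*
\leq\int_0^1\big((1-\sigma r)^{-2}-1\big)r\,d\sigma=\frac{r^2}{1-r}.\qedhere
\]
\end{proof}

\subsection{Logarithmic Homogeneity}

\begin{definition}[see Section 2.3.5 in \cite{Ren2001}]
A self-concordant function $F$ is a \emph{logarithmically homogeneous barrier with parameter $\nu$} if $F(\lambda x)=F(x)-\nu\ln\lambda$ for all $x\in K^\circ$ and $\lambda>0$.
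\end{definition}

From now on, $F$ is such a barrier. Differentiation in $x$, and in $\lambda$ at $\lambda=1$, gives
\begin{gather}
g(\lambda x)=\lambda^{-1}g(x),\qquad H(\lambda x)=\lambda^{-2}H(x),\label{eq:scale}\\
H(x)x=-g(x),\qquad \|x\|_x^2=(\|g(x)\|_x^*)^2=-g(x)^\top x=\nu.\label{eq:LH}
\end{gather}

The second lemma is commonly deduced from the self-concordance of the conjugate barrier. We obtain it instead from a classical inequality for recession directions (see Section~2.3 in \cite{NN1994}), whose proof we include.

\begin{lemma}\label{lem:dual}
If $x\in K^\circ$ and $\|s+g(x)\|_x^*<1$, then $s\in(K^*)^\circ$.
\end{lemma}
\begin{proof}
Let $v\in K^\circ$, $\sigma\geq0$, and $u:=x+\sigma v$. Then $(1-\sigma\|v\|_u)\|v\|_x\leq\|v\|_u$. This is trivial if $\sigma\|v\|_u\geq1$, and otherwise it follows from \eqref{eq:SC} at $u$ with $h=-\sigma v$. Rearranging gives $\|v\|_u\geq\|v\|_x/(1+\sigma\|v\|_x)$. Since $g(x+\sigma v)=\sigma^{-1}g(v+x/\sigma)\to0$ as $\sigma\to\infty$, we get
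\[
-g(x)^\top v=\int_0^\infty\|v\|_{x+\sigma v}^2\,d\sigma
\geq\int_0^\infty\frac{\|v\|_x^2}{(1+\sigma\|v\|_x)^2}\,d\sigma=\|v\|_x.
\]
By continuity, $-g(x)^\top v\geq\|v\|_x$ on all of $K$. Thus $s^\top v\geq(1-\|s+g(x)\|_x^*)\|v\|_x>0$ for every nonzero $v\in K$, which means that $s\in(K^*)^\circ$.
\end{proof}

\section{The Skajaa--Ye Algorithm}\label{sec:algo}

We follow the notation of \cite{PY2017}. Two scalar variables $\tau$ and $\kappa$ are added to the problem, and we write
\[
\bx:=(x;\tau),\quad \bs:=(s;\kappa),\quad z:=(\bx;y;\bs),\quad
\bK:=K\times\R_+,\quad \cF:=\bK\times\R^m\times\bK^*.
\]
The homogeneous self-dual model of (P) and (D) asks for $z\in\cF$ with $R(z)=0$, where
\[
R(z):=G(y;\bx)-(0;\bs),\qquad
G:=\begin{pmatrix}0&A&-b\\-A^\top&0&c\\b^\top&-c^\top&0\end{pmatrix}.
\]
See Lemma~1 in \cite{SY2015} for the relation of this model to optimal solutions and infeasibility certificates. The map $R$ is linear. Because $G$ is skew-symmetric, every vector $w=(\wx;w_y;\ws)$ satisfies
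\begin{equation}\label{eq:orth}
R(w)=0\quad\Longrightarrow\quad\wx^\top\ws=0.
\end{equation}

The function $\bF(\bx):=F(x)-\ln\tau$ is a logarithmically homogeneous barrier for $\bK$, since \eqref{eq:SC} holds in each block. Its parameter is $\bnu:=\nu+1\geq1$. We denote its gradient and Hessian by $\bg$ and $\bH$, and all local norms below refer to $\bF$. The complementarity gap, the centering error, and the $\theta$-neighborhood of the central path are
\[
\mu(z):=\bx^\top\bs/\bnu,\qquad
\psi(z):=\bs+\mu(z)\bg(\bx),\qquad
\cN(\theta):=\{z\in\cF^\circ:\ \|\psi(z)\|_{\bx}^*\leq\theta\mu(z)\}.
\]
At the current point $z$ we abbreviate $\mu:=\mu(z)$, $\psi:=\psi(z)$, and $\bH:=\bH(\bx)$. For $z\in\cF^\circ$ we have $\mu>0$, and \eqref{eq:LH} gives
\begin{equation}\label{eq:psi}
\psi=\bs-\mu\bH\bx\qquad\text{and}\qquad\psi^\top\bx=0.
\end{equation}
By \eqref{eq:scale}, replacing $z$ with $\lambda z$ multiplies both $\mu$ and $\|\psi\|_{\bx}^*$ by $\lambda^2$. Hence
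\begin{equation}\label{eq:cone}
\lambda\,\cN(\theta)=\cN(\theta)\qquad\text{for all }\lambda>0.
\end{equation}

The method is shown as Algorithm~\ref{alg:SY}. Its directions $\dz=(\dx;\dy;\ds)$ are defined by
\begin{alignat}{3}
&\text{predictor:}\qquad& R(\dz)&=-R(z),\qquad& \ds+\mu\bH\dx&=-\bs,\label{eq:pred}\\
&\text{corrector:}\qquad& R(\dz)&=0,\qquad& \ds+\mu\bH\dx&=-\psi.\label{eq:corr}
\end{alignat}
These square systems are uniquely solvable at every $z\in\cF^\circ$. Indeed, with zero right-hand sides, \eqref{eq:orth} gives $\mu\|\dx\|_{\bx}^2=-\dx^\top\ds=0$. Then $\dx=\ds=0$ and $A^\top\dy=0$, so $\dy=0$.

\begin{algorithm}[ht]
\caption{The Skajaa--Ye method, in the form analyzed in \cite{PY2017}}\label{alg:SY}
\begin{algorithmic}
\STATE \textbf{Parameters:} radii $\eta<\beta$, step lengths $\af_p,\af_c$, and an integer $r_c\geq1$
\STATE \textbf{Input:} a point $z=z^0\in\cN(\eta)$
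\WHILE{the desired accuracy has not been reached}
\STATE \textbf{Prediction:} compute $\dz$ from \eqref{eq:pred} and replace $z$ with $z+\af_p\dz$.
\STATE \textbf{Correction:} $r_c$ times in succession, compute $\dz$ from \eqref{eq:corr} and replace $z$ with $z+\af_c\dz$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $r_c\geq1$ and $0<\varepsilon<1$, and suppose that
\begin{equation}\label{eq:params}
0<\beta\leq\tfrac14,\qquad 2^{-r_c}\beta\leq\eta\leq\tfrac12\beta,\qquad
0<\af_p\leq\beta/\sqrt{\bnu},\qquad\af_c=1.
\end{equation}
Start Algorithm~\ref{alg:SY} at any $z^0\in\cN(\eta)$. Then every predictor phase ends in $\cN(\beta)$, and every corrector phase ends in $\cN(\eta)$. After $\lceil2\af_p^{-1}\ln\varepsilon^{-1}\rceil$ iterations,
\[
\mu(z)\leq\varepsilon\mu(z^0)\qquad\text{and}\qquad\|R(z)\|\leq\varepsilon\|R(z^0)\|.
\]
The same holds if each predictor step uses any length $\af\geq\af_p$ with $z+\af\dz\in\cN(\beta)$, such as one found by a line search.
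\end{theorem}

For every $r_c\geq1$, the choice $\beta=1/4$, $\eta=1/8$, $\af_p=1/(4\sqrt{\bnu})$ gives the bound $\lceil8\sqrt{\nu+1}\,\ln\varepsilon^{-1}\rceil$. The two parameter choices of \cite{PY2017} are
\[
(\beta,\eta,r_c)=(0.20,\,0.10,\,1)\qquad\text{and}\qquad(\beta,\eta,r_c)=(0.25,\,0.1225,\,2),
\]
each with $\af_c=1$ and $\af_p=\beta/(10k_{\bx})$, where $k_{\bx}:=\eta+\sqrt{2\eta^2+\bnu}$. Since $\sqrt{\bnu}\leq k_{\bx}\leq2\sqrt{\bnu}$, both satisfy \eqref{eq:params}, and the theorem gives $O(\sqrt{\nu}\log\varepsilon^{-1})$ iterations for them too.

The theorem rests on the following two lemmas, which imply Lemmas~9 and~10 of \cite{PY2017}, respectively.

\begin{lemma}\label{lem:pred}
Let $0<\beta\leq1/4$ and $z\in\cN(\beta/2)$. Let $\dz$ solve \eqref{eq:pred}, and let $0\leq\af\leq1$. Then $\mu(z+\af\dz)\leq(1-\af/2)\mu(z)$. If $\af\leq\beta/\sqrt{\bnu}$, then also $z+\af\dz\in\cN(\beta)$.
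\end{lemma}

\begin{lemma}\label{lem:corr}
Let $0\leq\theta\leq1/4$ and $z\in\cN(\theta)$. Let $\dz$ solve \eqref{eq:corr}. Then $\mu(z+\dz)\leq\mu(z)$ and $z+\dz\in\cN(\theta/2)$.
\end{lemma}

\subsection{Centering}

Both lemmas follow from the next proposition, which places no condition on $R(w)$. For a full corrector step ($t=1$), formulas \eqref{eq:gap} and \eqref{eq:err} in its proof appear in Section~3.2 of \cite{PY2017} and in the proofs of Lemmas~2.2 and~2.3 of \cite{PV2025}.

\begin{proposition}\label{prop:step}
Let $z\in\cN(\theta)$, and let $w=(\wx;w_y;\ws)$ satisfy the centering equation
\begin{equation}\label{eq:center}
\ws+\mu\bH\wx=-\psi.
\end{equation}
For $0\leq t\leq1$, put $z^+:=z+tw$ and $r:=t\|\wx\|_{\bx}$.
\begin{enumerate}[label=(\roman*)]
\item We have $\mu(z^+)\leq\big(1+(1-t)\theta r/\bnu\big)\mu$.
\item If $r<1$ and $\displaystyle\delta:=\frac{(1-t)\theta}{1-r}+\Big(\frac{r}{1-r}\Big)^2<1$, then $\displaystyle z^+\in\cN\Big(\frac{\delta}{1-\delta}\Big)$.
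\end{enumerate}
\end{proposition}
\begin{proof}
Let $h:=t\wx$ and $\mu^+:=\mu(z^+)$. By \eqref{eq:psi} and \eqref{eq:center},
\begin{equation}\label{eq:new}
\bx^+=\bx+h\qquad\text{and}\qquad\bs^+=(1-t)\psi+\mu\bH(\bx-h).
\end{equation}
Since $\psi^\top\bx=0$ and $\|\bx\|_{\bx}^2=\bnu$, the inner product of these two vectors is
\begin{equation}\label{eq:gap}
\bnu\mu^+=(1-t)\psi^\top h+\mu(\bnu-r^2).
\end{equation}
Now (i) follows from $\psi^\top h\leq\theta\mu r$.

For (ii), note that $\bx^+\in\bK^\circ$ because $r<1$. By \eqref{eq:new} and $\bH\bx=-\bg(\bx)$,
\[
e:=\bs^++\mu\bg(\bx^+)=(1-t)\psi+\mu\big(\bg(\bx+h)-\bg(\bx)-\bH h\big).
\]
Lemma~\ref{lem:taylor} therefore yields
\begin{equation}\label{eq:err}
\|e\|_{\bx^+}^*\leq\frac{\mu}{1-r}\Big((1-t)\theta+\frac{r^2}{1-r}\Big)=\delta\mu.
\end{equation}
Lemma~\ref{lem:dual}, applied to $\bx^+$ and $\bs^+/\mu$, shows that $z^+\in\cF^\circ$.

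It remains to pass from $\mu$ to $\mu^+$. Write $e=\psi(z^+)+(\mu-\mu^+)\bg(\bx^+)$. The two summands are orthogonal in the inner product of $\|\cdot\|_{\bx^+}^*$, because $\psi(z^+)^\top\bH(\bx^+)^{-1}\bg(\bx^+)=-\psi(z^+)^\top\bx^+=0$. Hence each has norm at most $\delta\mu$:
\[
\|\psi(z^+)\|_{\bx^+}^*\leq\delta\mu\qquad\text{and}\qquad|\mu-\mu^+|\sqrt{\bnu}\leq\delta\mu.
\]
The second inequality gives $\mu\leq\mu^+/(1-\delta)$. Substituting this into the first proves (ii).
\end{proof}

\subsection{Prediction}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
Put $w:=z+2\dz$. By \eqref{eq:pred} and \eqref{eq:psi},
\[
\ws+\mu\bH\wx=\bs+\mu\bH\bx-2\bs=-\psi,
\]
so $w$ satisfies \eqref{eq:center}. The system \eqref{eq:pred} also says that $R(z+\dz)=0$ and $\bs+\ds=-\mu\bH\dx$. By \eqref{eq:orth} we get $(\bx+\dx)^\top\bH\dx=0$, and so
\[
\|\wx\|_{\bx}^2=\|\bx\|_{\bx}^2+4(\bx+\dx)^\top\bH\dx=\bnu.
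\]
Finally, let $t:=\af/(2-\af)\in[0,1]$. Then $(1+t)^{-1}=1-\af/2$ and
\begin{equation}\label{eq:ray}
z+\af\dz=\Big(1-\frac{\af}{2}\Big)z+\frac{\af}{2}w=\frac{z+tw}{1+t}.
\end{equation}

We apply Proposition~\ref{prop:step} with $\theta=\beta/2$ and $r=t\sqrt{\bnu}$. Part (i) gives $\mu(z+tw)\leq(1+t)\mu$. Thus
\[
\mu(z+\af\dz)=\frac{\mu(z+tw)}{(1+t)^2}\leq\Big(1-\frac{\af}{2}\Big)\mu.
\]
If $\af\leq\beta/\sqrt{\bnu}$, then $\af\leq1/4$ and $r\leq4\beta/7\leq1/7$. Consequently,
\[
\delta\leq\frac76\cdot\frac{\beta}{2}+\Big(\frac{2\beta}{3}\Big)^2
\leq\frac{7\beta}{12}+\frac{\beta}{9}<\frac{3\beta}{4}<\frac14,
\]
and so $\delta/(1-\delta)\leq4\delta/3\leq\beta$. Part (ii) gives $z+tw\in\cN(\beta)$. By \eqref{eq:cone} and \eqref{eq:ray}, $z+\af\dz\in\cN(\beta)$.
\end{proof}

\subsection{Correction}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
As in \cite{SY2015}, \eqref{eq:orth} gives $\dx^\top\ds=0$. Multiplying the second equation in \eqref{eq:corr} by $\dx^\top$, we find $\mu\|\dx\|_{\bx}^2=-\psi^\top\dx\leq\theta\mu\|\dx\|_{\bx}$. Proposition~\ref{prop:step} thus applies with $w=\dz$, $t=1$, and $r\leq\theta$. Part (i) gives $\mu(z+\dz)\leq\mu$. In part (ii) we have $\delta\leq\theta^2/(1-\theta)^2<1$, and hence
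\[
\frac{\delta}{1-\delta}\leq\frac{\theta^2}{1-2\theta}\leq\frac{\theta}{2}.\qedhere
\]
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an iteration starts at $z\in\cN(\eta)\subset\cN(\beta/2)$, and let $\af\geq\af_p$ be its predictor step length. The predictor phase ends in $\cN(\beta)$, by Lemma~\ref{lem:pred} if $\af=\af_p$ and by the choice of $\af$ otherwise. Moreover, $\af<1$. Indeed, $\mu(z+\dz)=0$ by \eqref{eq:orth}, so the convex set $\cF^\circ$ contains $z$ and $z+\af\dz$ but not $z+\dz$. Applying Lemma~\ref{lem:corr} $r_c$ times shows that the corrector phase ends in $\cN(2^{-r_c}\beta)\subset\cN(\eta)$. The claims about the neighborhoods follow by induction.

The predictor step multiplies $R(z)$ by $1-\af$, by \eqref{eq:pred}, and it multiplies $\mu(z)$ by at most $1-\af/2$, by Lemma~\ref{lem:pred}. The corrector steps leave $R(z)$ unchanged and do not increase $\mu(z)$. After $k$ iterations, both $\mu(z)$ and $\|R(z)\|$ are therefore at most $(1-\af_p/2)^k\leq\exp(-k\af_p/2)$ times their initial values. This factor is at most $\varepsilon$ once $k\geq2\af_p^{-1}\ln\varepsilon^{-1}$.
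\end{proof}

\end{document}
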